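# Fewer Knots in the Smoother Component: A Representer Theorem for Hybrid Splines With Nested Operators

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the recovery of a one-dimensional signal $s_1+s_2$ from $M$ linear measurements, where each $s_i$ is penalized by the total-variation norm of $\mathrm L_i\{s_i\}$. Some solution is known to be a hybrid spline with at most $M-N$ knots, where $N$ is the dimension of the null space. We prove stronger bounds for $s_2$ when $\mathrm L_2=\mathrm P\mathrm L_1$ and $\mathrm P$ is a constant-coefficient differential operator. If $\mathrm P$ has a nonzero constant term and the ratio of the weights exceeds an explicit threshold, then $s_2$ is a spline in every solution, and its number of knots per unit length is bounded independently of the measurements and of $M$. Below the threshold, for differential operators on a long enough interval, $s_2$ can require all $M-N$ knots. For derivative operators, we determine the sharp minimal distance between knots of $s_2$ of opposite sign. With these operators and with point samples, local averages, or low-pass Fourier coefficients on a fixed interval, some solution has at most $M/2+O(1)$ knots in $s_2$. The factor $1/2$ is optimal.**

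***Index Terms*—Inverse problems, total variation, representer theorem, splines, Kolmogorov comparison theorem.**

## I. Introduction

Many signals are superpositions of parts that are simple in different ways, such as a few jumps on top of a smooth trend. A continuous-domain model for them was introduced by Debarre, Aziznejad, and Unser [1]. Given data $\mathbf y\in\mathbb R^M$ and a linear measurement operator $\boldsymbol\nu$, one solves

$$\min_{f_1,f_2}\ \|\boldsymbol\nu(f_1+f_2)-\mathbf y\|_2^2+\lambda\,\mathcal R(f_1,f_2),\tag{1}$$

where $\lambda>0$, $\alpha\in(0,1)$, and

$$\mathcal R(f_1,f_2)=(1-\alpha)\|\mathrm L_1\{f_1\}\|_{\mathcal M}+\alpha\|\mathrm L_2\{f_2\}\|_{\mathcal M}.$$

The main theorem of [1] provides a solution $(s_1,s_2)$ in which $s_i$ is an $\mathrm L_i$-spline with $K_i$ knots and $K_1+K_2\le M$.

### A. Representer Theorems for Unions of Dictionaries

That theorem extends the single-operator results of [2], [3]. The general theorems of Boyer *et al.* [4], Bredies and Carioni [5], and Unser and Aziznejad [6] lower its bound to $M-N$, where $N$ is the dimension of the unpenalized subspace. To the best of our knowledge, $M-N$ is also the best available general bound on each $K_i$. These theorems count dimensions and do not use any relation between the dictionaries.

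More is known in special cases. For one operator and periodic low-pass measurements, the solution is unique and has at most $M-1$ knots [7]. For the single operator $\mathrm D^2$ and point samples, the sparsest solutions are described in [8]. About one knot per two samples suffices where the data are convex or concave, but oscillating data need $M-2$ knots.

The pair $(\mathrm D,\mathrm D^2)$ gives the infimal convolution of Chambolle and Lions [9], which in one dimension coincides with the total generalized variation [10], [11]. Iglesias and Walter [11] found the extreme points of its unit ball. Their optimality conditions directly imply the separation of kinks of opposite sign, so we claim no novelty for that instance of Proposition 1.

### B. Interaction Between the Dictionaries

We show that the rougher dictionary restricts the use of the smoother one. Let $\mathrm L_2=\mathrm P\mathrm L_1$, where the differential operator $\mathrm P$ has constant term $c_0$, and let $\theta=\alpha/(1-\alpha)$. For differential operators and measurements on $[0,T]$, we obtain the following.

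- If $\theta|c_0|>1$, every solution satisfies $K_2\le C(\mathrm P,\theta,T)$, whatever $M$, $\boldsymbol\nu$, $\mathbf y$, and $\lambda$ are.
- If $\theta|c_0|<1$ and $T$ is large enough, every split of the $M-N$ knots between the components can be forced.
- For derivative operators, knots of $s_2$ of opposite sign are at least $\ell$ apart, where $\ell$ is explicit and optimal. If, in addition, the measurements have the weak Chebyshev property, some solution satisfies $2K_2\le M-N+\lfloor T/\ell\rfloor$.

Our tools are classical. They are dual certificates (see, e.g., [11], [12]), Kolmogorov's comparison theorem [13], [14], the double-zero count behind the Markov–Krein representations of positive measures [15], and the Gaussian smoothing of weak Chebyshev systems [15]–[17].

### C. Outline

Section II states the representer theorem, and Section III examines its optimality. Section IV treats more than two operators, and Section V gives examples. All proofs are in the Appendix.

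## II. Continuous-Domain Inverse Problem

### A. Definitions and Notations

Let $\mathcal M(\mathbb R)=C_0(\mathbb R)'$ be the space of finite signed measures, and let $w=w^+-w^-$ be the Jordan decomposition. Each $\mathrm L_i$ maps its native space $\mathcal M_{\mathrm L_i}(\mathbb R)$ onto $\mathcal M(\mathbb R)$ and has a finite-dimensional null space $\mathcal N_{\mathrm L_i}$. We allow two settings.

1) In the *spline-admissible setting*, the operators and spaces are those of [1], [2].
2) In the *differential setting*, $\mathrm L_i$ is a monic real polynomial in $\mathrm D$ of degree $N_i\ge1$, with causal Green's function $\rho_i$. The native space contains all $f$ with $\mathrm L_i\{f\}\in\mathcal M(\mathbb R)$, and functions are taken right-continuous.

The second setting is an instance of the first when the roots of the polynomials are purely imaginary.

The measure $\mathrm L_i\{s_i\}$ is the *innovation* of $s_i$. We call $s_i$ an $\mathrm L_i$-spline if its innovation is a sum of Dirac masses, finitely many in each bounded interval. Their locations are the *knots*, their number is $K_i$, and the sign of a knot is that of its amplitude. A pair of such splines is a *hybrid spline*.

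*Definition 1 (Nested operators):* Let $\mathrm P=\mathrm D^r+c_{r-1}\mathrm D^{r-1}+\dots+c_0\mathrm I$, with $r\ge1$ and $c_j\in\mathbb R$. We write $\mathrm L_2=\mathrm P\mathrm L_1$ if a function $g\in\mathcal M_{\mathrm L_1}(\mathbb R)$ belongs to $\mathcal M_{\mathrm L_2}(\mathbb R)$ exactly when $\mathrm P\mathrm L_1\{g\}\in\mathcal M(\mathbb R)$, and then $\mathrm L_2\{g\}=\mathrm P\mathrm L_1\{g\}$.

In the differential setting, this is the factorization of polynomials. We assume throughout that $\mathrm L_2=\mathrm P\mathrm L_1$, which covers all the pairs used for computation in [1]. It follows that $\mathcal N_{\mathrm L_1}\subset\mathcal N_{\mathrm L_2}$, and we set $N=\dim\mathcal N_{\mathrm L_2}$.

With $\theta=\alpha/(1-\alpha)$ and $\omega>0$, we define the lengths

$$\ell=\pi\Big(\frac{\theta}{F_r}\Big)^{1/r},\qquad \ell_\omega=\frac2\omega\arccos\frac1{1+\theta\omega^2},\tag{2}$$

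where $F_r=\frac4\pi\sum_{k\ge0}(-1)^{k(r+1)}(2k+1)^{-r-1}$ is the Favard constant. For $r=1,2,3$, the length $\ell$ is $2\theta$, $(8\theta)^{1/2}$, and $(24\theta)^{1/3}$, respectively.

A pair $(f_1,f_2)\in\mathcal M_{\mathrm L_1}(\mathbb R)\times\mathcal M_{\mathrm L_2}(\mathbb R)$ is an *optimal decomposition* if it minimizes $\mathcal R$ among the pairs with the same sum.

*Proposition 1:* Let $(f_1,f_2)$ be an optimal decomposition and let $w_2=\mathrm L_2\{f_2\}$.

1) Suppose that $\theta|c_0|>1$, and let $d>0$ satisfy
$$\sum_{j=0}^{r-1}|c_j|\,d^{\,r-j}<\frac12\Big(1-\frac1{\theta|c_0|}\Big).\tag{3}$$
Then $f_2$ is an $\mathrm L_2$-spline with at most $\lfloor r/2\rfloor$ knots of each sign in any closed interval of length $d$.
2) If $\mathrm P=\mathrm D^2+\omega^2\mathrm I$ and $\theta\omega^2>1$, any two knots of $f_2$ are at least $\ell_\omega$ apart.
3) If $\mathrm P=\mathrm D^r$, the supports of $w_2^+$ and $w_2^-$ are at least $\ell$ apart.

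Conversely, if $\theta|c_0|\le1$, then $(0,f_2)$ is an optimal decomposition whenever $\mathrm L_2\{f_2\}\ge0$. Hence, the second component of every optimal decomposition is a spline if and only if $\theta|c_0|>1$.

Proposition 1, which is proved in Appendix A, involves no measurements. It therefore applies to any minimizer of $E(f_1+f_2)+\lambda\mathcal R(f_1,f_2)$ for any real-valued data term $E$, even one that is nonconvex or uses infinitely many measurements.

### B. Representer Theorem

We minimize (1) over $\mathcal M_{\mathrm L_1}(\mathbb R)\times\mathcal M_{\mathrm L_2}(\mathbb R)$. The sums $s_1+s_2$ of the minimizers are exactly the solutions of [1, Problem (9)]. The boundary conditions imposed there only decide which component receives the common null-space term.

*Assumptions 1:* The linear operator $\boldsymbol\nu=(\nu_1,\dots,\nu_M)$ is injective on $\mathcal N_{\mathrm L_2}$, and one of the following holds.

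- (a) We are in the spline-admissible setting, and $\boldsymbol\nu$ is weak\*-continuous on both native spaces.
- (b) We are in the differential setting, and the $\nu_m$ are finite measures on $[0,T]$. If $N_1=1$, then either the $\nu_m$ have no atoms, or $\mathrm L_1=\mathrm D$ and the $\nu_m$ are point samples.

Case (a) is the hypothesis of [1, Theorem 1]. Case (b) also admits point samples with $\mathrm L_1=\mathrm D$, which are not weak\*-continuous.

A measure has *at most $k$ sign changes* if $\mathbb R$ can be partitioned into at most $k+1$ intervals, on each of which it is nonnegative or nonpositive. We say that $\boldsymbol\nu$ has the *weak Chebyshev property* if every linear combination of the $\nu_m$ has at most $M-1$ sign changes. Examples are point samples, nonnegative averages over disjoint intervals, and the $M=2n+1$ real Fourier coefficients of order at most $n$ on $[0,T]$.

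*Theorem 1 (Representer theorem for nested operators):* Under Assumptions 1, for all $\mathbf y$, $\lambda$, and $\alpha$, Problem (1) has a hybrid-spline solution with

$$K_1+K_2\le M-N,\tag{4}$$

and Items 1–3 of Proposition 1 apply to every solution. In case (b), the following bounds also hold.

1) If $\theta|c_0|>1$ and $d$ satisfies (3), then in every solution $s_2$ is an $\mathrm L_2$-spline with
$$K_2\le2\lfloor r/2\rfloor\,\lceil T/d\rceil.\tag{5}$$
2) If $\mathrm P=\mathrm D^2+\omega^2\mathrm I$ and $\theta\omega^2>1$, then every solution satisfies
$$K_2\le\frac{T}{\ell_\omega}<3\,\frac{\omega T}{2\pi}.\tag{6}$$
3) If $\mathrm L_i=\mathrm D^{N_i}$ and $\boldsymbol\nu$ has the weak Chebyshev property, then some hybrid-spline solution satisfies both (4) and
$$2K_2\le M-N+\lfloor T/\ell\rfloor.\tag{7}$$

Appendix B contains the proof. We make three comments.

- Bound (4) is the known one [4]–[6]. The new bounds are (5)–(7).
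- Bounds (5) and (6) do not depend on $M$, $\boldsymbol\nu$, $\mathbf y$, or $\lambda$. They hold on the whole solution set, and not only at its extreme points.
- Bound (7) is due to the second dictionary. With the single operator $\mathrm D^{N}$, alternating samples and a small $\lambda$ force $M-N$ knots.

## III. Optimality of the Bounds

In this section, we work in the differential setting and fix $\lambda$ and $\alpha$. A hybrid spline with $K_1+K_2\ge1$ knots is *attained* if there are $M=K_1+K_2+N$ functionals $\nu_m\in C_c^\infty(0,T)$ that satisfy Assumptions 1, and data $\mathbf y$, for which every solution of (1) has the same innovations as this spline.

*Theorem 2:* The following statements hold.

1) If $\theta|c_0|<1$, there is $T_0=T_0(\mathrm P,\theta)$ such that, for $T\ge T_0$ and every $(K_1,K_2)\ne(0,0)$, some hybrid spline with these numbers of knots is attained. For $K_2=0$, this holds for all $\theta$ and $T$.
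2) Let $\mathrm P=\mathrm D^r$ and $h>\ell$, or let $\mathrm P=\mathrm D^2+\omega^2\mathrm I$ and $\ell_\omega<h<\pi/\omega$. There is $T_0=T_0(\mathrm P,\theta,h)$ with the following property. For $K_1\ge0$, $K_2\ge1$, and $T\ge T_0+K_2h$, some hybrid spline with these numbers of knots is attained, and its $\mathrm L_2$-knots have spacing $h$ and alternating signs.
3) Let $\mathrm L_i=\mathrm D^{N_i}$, $T>2(2N-1)\theta^{1/r}$, and $M\ge2N$. There are $M$ point samples in $[0,T]$ and data for which every hybrid-spline solution satisfies $2K_2\ge M-N$.
4) Let $(\mathrm L_1,\mathrm L_2)=(\mathrm D,\mathrm D^2)$, let $T/\ell>1$ be noninteger, and let $M\ge\lfloor T/\ell\rfloor+2$. There are $M$ point samples in $[0,T]$ and data for which, in every solution, $K_2$ is the largest integer allowed by (7).

The constructions are in Appendix C. By Item 1, the threshold $\theta|c_0|=1$ cannot be lowered, and neither (4) nor the bound $K_1\le M-N$ can be improved for general measurements. By Item 2, the lengths $\ell$ and $\ell_\omega$ are optimal, as is the density $1/\ell_\omega$ in (6). Items 3 and 4 show that (7) has the best leading term for all orders and is exact for $(\mathrm D,\mathrm D^2)$ in the stated range.

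We do not claim that the constant in (5) is optimal. We also leave open the worst case of $K_2$ on a fixed interval when $\theta|c_0|=1$.

## IV. More Than Two Operators

Consider now $Q\ge2$ operators $\mathrm L_i=\mathrm D^{N_i}$ with $1\le N_1<\dots<N_Q=N$, and the penalty $\sum_i\alpha_i\|\mathrm L_i\{f_i\}\|_{\mathcal M}$ with $\alpha_i>0$. For $i\ge2$, let $\ell_i$ be the length $\ell$ in (2) with $r=N_i-N_1$ and $\theta=\alpha_i/\alpha_1$. Set $\ell_*=\min_{i\ge2}\ell_i$.

*Theorem 3:* Let $\boldsymbol\nu$ be as in case (b), injective on $\mathcal N_{\mathrm L_Q}$, and with the weak Chebyshev property. For all $\mathbf y$ and $\lambda$, the $Q$-component version of (1) has a solution made of splines with $\sum_{i=1}^QK_i\le M-N$ and

$$K_2+\dots+K_Q\le\frac{M-1}2+(Q-1)N\lceil 2T/\ell_*\rceil.\tag{8}$$

Thus, all the components other than the roughest share one budget of $M/2+O(1)$ knots. This is proved in Appendix D.

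## V. Applications

### A. Curve Fitting

The experiment of [1, Fig. 3] uses $(\mathrm D,\mathrm D^2)$, $M=200$ samples, and $\alpha=0.04$, so that $\ell=1/12$. For $T=1$ and arbitrary data, (7) gives a solution with at most 105 kinks, whereas (4) allows 198. This worst-case guarantee remains far above the six kinks observed there.

### B. Compressed Sensing

The experiment of [1, Fig. 4] uses $(\mathrm D,\mathrm D^4)$ and $\alpha=5\times10^{-5}$, so that $\ell\approx0.106$. A cubic spline with two knots of opposite sign closer than this can never be returned as $s_2$, however many noiseless measurements are taken. For derivative operators in general, the exact recovery of a component $s_2$ with opposite knots at distance $\Delta$ requires that $\theta\le F_r(\Delta/\pi)^r$.

### C. Steps and Oscillations

Let $\mathrm L_1=\mathrm D$ and $\mathrm L_2=\mathrm D(\mathrm D^2+\omega^2\mathrm I)$, with measurements as in case (b). Once $\alpha>1/(1+\omega^2)$, the component $s_2$ of every solution is piecewise of the form $a+b\cos(\omega x+\varphi)$. By (6), it has fewer than three knots per period on average.

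## VI. Conclusion

For nested operators, the knots of a hybrid spline cannot always be distributed freely between its components. Above an explicit threshold on the weights, the knot density of the smoother component is bounded independently of the data. For derivative operators, its sign changes are separated by a sharp distance, which halves its worst-case number of knots, up to an additive constant, under weak Chebyshev measurements. Pairs of operators that are not nested remain to be studied.

## Appendix

### A. Proof of Proposition 1

Let $\mathrm P^*$ be the formal adjoint of $\mathrm P$, obtained by replacing $\mathrm D$ with $-\mathrm D$. We call $\eta\in W^{r,\infty}(\mathbb R)$ *admissible* if $\|\eta\|_\infty\le1$ and $\|\mathrm P^*\eta\|_\infty\le1/\theta$.

*Lemma 1:* For every optimal decomposition, there is an admissible $\eta$ that equals $\pm1$ on the support of $w_2^\pm$.

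*Proof:* Let $w_i=\mathrm L_i\{f_i\}$. Equip $C_0(\mathbb R)^2$ with the norm $\max(\theta\|\varphi_1\|_\infty,\|\varphi_2\|_\infty)$. The functional $(w_1,w_2)$ then has norm
$$m=\theta^{-1}\|w_1\|_{\mathcal M}+\|w_2\|_{\mathcal M}=\mathcal R(f_1,f_2)/\alpha.$$
Restrict it to $Y=\{(\mathrm P^*\varphi,\varphi):\varphi\in C_c^\infty(\mathbb R)\}$, and let $(w_1+v_1,w_2+v_2)$ be a norm-preserving Hahn–Banach extension of the restriction.

Since $(v_1,v_2)$ vanishes on $Y$, we have $\mathrm Pv_1+v_2=0$. Choose $g\in\mathcal M_{\mathrm L_1}(\mathbb R)$ with $\mathrm L_1\{g\}=v_1$. By Definition 1, $(f_1+g,f_2-g)$ is a decomposition with innovations $(w_1+v_1,w_2+v_2)$. By optimality, the restriction to $Y$ therefore still has norm $m$. Hence, there are admissible $\varphi_n\in C_c^\infty(\mathbb R)$ with $\int\mathrm P^*\varphi_n\,\mathrm dw_1+\int\varphi_n\,\mathrm dw_2\to m$, which forces $\int\varphi_n\,\mathrm dw_2\to\|w_2\|_{\mathcal M}$.

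The Landau–Kolmogorov inequalities $\|\varphi^{(j)}\|_\infty\le\epsilon\|\varphi^{(r)}\|_\infty+C_\epsilon\|\varphi\|_\infty$, valid for $j<r$ and $\epsilon>0$, show that $(\varphi_n)$ is bounded in $W^{r,\infty}(\mathbb R)$. A subsequence thus converges locally uniformly to an admissible $\eta$. Dominated convergence gives $\int\eta\,\mathrm dw_2=\|w_2\|_{\mathcal M}$, and the claim follows because $\eta$ is continuous. ■

Let $\phi_r$ be the $2\pi$-periodic, zero-mean, $r$-fold primitive of $\operatorname{sign}(\sin)$, for which $\|\phi_r\|_\infty=F_r$. Let $\mathcal E$ be the translate of $\phi_r(\pi\,\cdot/\ell)/F_r$ with $\mathcal E(0)=1$. This Euler spline satisfies $\|\mathcal E^{(r)}\|_\infty=1/\theta$, $\mathcal E(\cdot+\ell)=-\mathcal E$, $\mathcal E(\ell/2)=0$, and $\mathcal E'<0$ on $(0,\ell)$. We write $\mathcal E^{-1}:[-1,1]\to[0,\ell]$ for the inverse of its restriction.

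*Lemma 2:* If $u$ is admissible for $\mathrm P=\mathrm D^r$, then $\tau=\mathcal E^{-1}\circ u$ is 1-Lipschitz.

*Proof:* For $r=1$, we have $\tau=\theta(1-u)$. For $r\ge2$, we use Kolmogorov's comparison theorem [13], [14]: if $\|u\|_\infty\le\|\mathcal E\|_\infty$, $\|u^{(r)}\|_\infty\le\|\mathcal E^{(r)}\|_\infty$, and $u(x)=\mathcal E(t)$, then $|u'(x)|\le|\mathcal E'(t)|$. It gives $|\tau'|\le1$ wherever $0<\tau<\ell$. If $\tau(x)\ne\tau(x')$, then on some subinterval between $x$ and $x'$ the continuous function $\tau$ passes from one of these values to the other and stays strictly between them in the interior. The mean-value theorem on that subinterval concludes the proof. ■

We now take $\eta$ from Lemma 1.

*1) Item 1:* Put $b=1/\theta<|c_0|$. By symmetry, it suffices to count the points where $\eta=1$. If $r=1$, then $\eta'=c_0\eta-\mathrm P^*\eta$ has the strict sign of $c_0$ almost everywhere near such a point. This is impossible at a maximum.

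Let $r\ge2$, and suppose that a closed interval $I$ of length $d$ contains $k=\lfloor r/2\rfloor+1$ zeros of $u=\eta-1$. They are maxima of $u$, so Rolle's theorem gives at least $2k-1\ge r$ distinct zeros of $u'$ in $I$. By Rolle's theorem again, each $u^{(j)}$ with $j<r$ vanishes in $I$, and $u^{(r-1)}$ vanishes at two points $z_1<z_2$ of $I$.

With $A=\|u^{(r)}\|_{L_\infty(I)}$, successive integrations give $|u^{(j)}|\le d^{\,r-j}A$ on $I$. Let $\kappa<1/2$ be the left-hand side of (3). Since $\mathrm P^*\eta=c_0+\mathrm P^*u$, we obtain
$$|c_0+(-1)^ru^{(r)}|\le b+\kappa A\quad\text{almost everywhere on }I.$$
This implies that $A\le(|c_0|+b)/(1-\kappa)$. Moreover, $u^{(r)}$ has mean zero on $[z_1,z_2]$, so averaging gives $|c_0|\le b+\kappa A$. Together, these inequalities yield $|c_0|-b\le2\kappa|c_0|$, which contradicts (3).

*2) Item 2:* Put $\beta=1/(\theta\omega^2)<1$ and $v=\eta''+\omega^2\eta$, so that $|v|\le\beta\omega^2$. If $\eta(x_0)=1$, then $\eta'(x_0)=0$ and
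$$\eta(x_0+t)=\cos\omega t+\frac1\omega\int_0^t\sin(\omega(t-s))\,v(x_0+s)\,\mathrm ds.$$
For $0<t\le\pi/(2\omega)$, this gives
$$\eta(x_0+t)\ge(1+\beta)\cos\omega t-\beta,\qquad \eta'(x_0+t)\le-(1-\beta)\,\omega\sin\omega t<0.\tag{9}$$
Symmetric estimates hold to the left of $x_0$ and at the points where $\eta=-1$.

By the first estimate, $\eta$ has the strict sign of a knot at every point at distance less than $\ell_\omega/2$ from it. Knots of opposite sign are therefore at least $\ell_\omega$ apart. If two knots of equal sign were at most $\pi/\omega$ apart, the second estimate would give both signs to $\eta'$ at their midpoint. Since $\ell_\omega<\pi/\omega$, Item 2 follows.

*3) Item 3:* The 1-Lipschitz function $\mathcal E^{-1}\circ\eta$ equals $0$ on the support of $w_2^+$ and $\ell$ on that of $w_2^-$.

*4) Converse:* Let $w=\mathrm L_2\{f_2\}\ge0$. By Definition 1, the innovations $(v_1,v_2)$ of any decomposition of $f_2$ satisfy $w=\mathrm Pv_1+v_2$. Test this identity with $\chi(\cdot/R)$, where $\chi\in C_c^\infty(\mathbb R)$, $0\le\chi\le1$, and $\chi(0)=1$. As $R\to\infty$, we get
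$$\|w\|_{\mathcal M}\le|c_0|\|v_1\|_{\mathcal M}+\|v_2\|_{\mathcal M}\le\theta^{-1}\|v_1\|_{\mathcal M}+\|v_2\|_{\mathcal M}.$$
Thus, $(0,f_2)$ is optimal. ■

### B. Proof of Theorem 1

*1) Reduction to Measures:* This standard step is written for $Q$ components so that it also serves for Theorem 3. For $Q=2$, we have $(\alpha_1,\alpha_2)=(1-\alpha,\alpha)$.

Let $\Pi$ be the orthogonal projector onto $V=\boldsymbol\nu(\mathcal N_{\mathrm L_Q})^\perp$, which has dimension $M-N$. There are Borel maps $\mathbf h_i:\mathbb R\to V$, with $\mathbf h_i(\mathbb R)\cup\{\mathbf 0\}$ compact, such that
$$\Pi\boldsymbol\nu(f)=\int\mathbf h_i\,\mathrm d(\mathrm L_i\{f\}),\qquad f\in\mathcal M_{\mathrm L_i}(\mathbb R).$$
In case (a), the left-hand side is a weak\*-continuous function of the innovation by [1, Lemma 1], so the entries of $\mathbf h_i$ lie in $C_0(\mathbb R)$.

In case (b), Fubini's theorem gives $\mathbf h_i(t)=\Pi\boldsymbol\nu(\rho_i(\cdot-t))$. This vanishes for $t>T$. It also vanishes for $t\le0$, because $\rho_i(\cdot-t)$ then agrees on $[0,T]$ with an element of the null space. The maps $\mathbf h_i$ are continuous, except that, for point samples with $\mathrm L_1=\mathrm D$, the map $\mathbf h_1$ is left-continuous with finitely many values.

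The null-space term cancels the part of the residual in $V^\perp$ at no cost. The innovations of the solutions of (1) are therefore exactly the minimizers $w=(w_i)$ of
$$J(w)=\|\Pi\mathbf y-\mathbf z(w)\|_2^2+\lambda\sum_i\alpha_i\|w_i\|_{\mathcal M},\qquad\mathbf z(w)=\sum_i\int\mathbf h_i\,\mathrm dw_i.$$

*Lemma 3:* For any Borel maps $\mathbf h_i:\mathbb R\to V$ with $\mathbf h_i(\mathbb R)\cup\{\mathbf 0\}$ compact, $J$ has a minimizer with at most $M-N$ Dirac masses in total. Given $w$, put $\mathbf p=\frac2\lambda(\Pi\mathbf y-\mathbf z(w))$ and $\eta_i=\langle\mathbf p,\mathbf h_i\rangle$. Then $w$ is a minimizer if and only if, for all $i$,
$$\sup|\eta_i|\le\alpha_i\quad\text{and}\quad\int\eta_i\,\mathrm dw_i=\alpha_i\|w_i\|_{\mathcal M}.\tag{10}$$
All minimizers share $\mathbf z$ and $\mathbf p$, and $\|\mathbf p\|_2\le2\|\mathbf y\|_2/\lambda$.

*Proof:* Let $G(v)=\sum_i(\alpha_i\|v_i\|_{\mathcal M}-\int\eta_i\,\mathrm dv_i)$. Expanding the square gives
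$$J(v)-J(w)=\|\mathbf z(v)-\mathbf z(w)\|_2^2+\lambda\,(G(v)-G(w)).$$
Under (10), $G(w)=0\le G(v)$. Thus, $w$ is a minimizer and all minimizers share its $\mathbf z$. Conversely, at a minimizer, adding $\pm t\delta_x$ to $w_i$ and letting $t\downarrow0$ gives $|\eta_i(x)|\le\alpha_i$. The choice $v=(1-t)w$ then gives $G(w)=0$, hence (10). The bound on $\mathbf p$ follows from $J(w)\le J(0)$.

For existence, let $B$ be the convex hull of $\mathbf 0$ and the vectors $\pm\mathbf h_i(x)/\alpha_i$, which is compact. A vector lies in $tB$ if and only if it equals $\mathbf z(w)$ for some $w$ with $\sum_i\alpha_i\|w_i\|_{\mathcal M}\le t$, and $w$ can then be taken finitely supported. The coercive function $\|\Pi\mathbf y-\mathbf z\|_2^2+\lambda t$ attains its minimum on the closed cone $\{(\mathbf z,t):t\ge0,\ \mathbf z\in tB\}$. A finitely supported minimizer therefore exists.

Take one with the fewest atoms. If the vectors $\mathbf h_i(x)$ at its atoms were linearly dependent, we could vary the amplitudes, with $\mathbf z$ fixed, until one of them first vanishes. Condition (10) would persist, contrary to minimality. So there are at most $\dim V$ atoms. ■

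This proves (4). Every solution of (1) is an optimal decomposition, so Proposition 1 applies to it.

*2) Bounds (5) and (6):* In case (b), let $\psi=\sum_mp_m\nu_m$. For $\mathbf p\in V$, we have $\eta_i(t)=\int\rho_i(x-t)\,\mathrm d\psi(x)$. Hence, as distributions,
$$\mathrm L_i^*\eta_i=\psi,\qquad\mathrm P^*\eta_2=\eta_1.\tag{11}$$
Since $\eta_2$ vanishes outside $(0,T)$, (10) places all the knots of $s_2$ in $(0,T)$. Covering $[0,T]$ with $\lceil T/d\rceil$ intervals gives (5).

For $\mathrm P=\mathrm D^2+\omega^2\mathrm I$, the function $\eta_2/\alpha$ is admissible by (10) and (11), and it vanishes at $0$ and $T$. By (9), the knots are at least $\ell_\omega/2$ away from both endpoints, so $K_2\ell_\omega\le T$. Finally, $\theta\omega^2>1$ implies that $\ell_\omega>2\pi/(3\omega)$.

*3) Bound (7):* The function $\eta_2$ may be constant on an interval, so we first smooth the second dictionary. Let $g_\epsilon$ be the centered Gaussian density of variance $\epsilon^2$. Define $J_\epsilon$ by replacing $\mathbf h_2$ with $g_\epsilon*\mathbf h_2$, which tends to $\mathbf h_2$ uniformly as $\epsilon\to0$.

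Let $w^\epsilon$ be a minimizer of $J_\epsilon$ with at most $M-N$ atoms, and let $\mathbf p$ be its dual vector. Define $\eta_i=\langle\mathbf p,\mathbf h_i\rangle$ with the original maps, and put $u=g_\epsilon*\eta_2/\alpha$. Lemma 3 for $J_\epsilon$ and (11) give
$$\|u\|_\infty\le1,\qquad\|u^{(r)}\|_\infty\le1/\theta,\qquad u^{(N)}=\pm g_\epsilon*\psi/\alpha.$$
At each knot of $w_2^\epsilon$, the value of $u$ is the sign of that knot. The function $u$ is real-analytic and vanishes at infinity with all its derivatives. Because $\mathbf p$ is bounded uniformly in $\epsilon$, we also have $\sup_{x\notin(0,T)}|u(x)|\to0$.

Suppose that $w_2^\epsilon$ has $K\ge1$ knots, which form $n$ maximal runs of equal sign. For small $\epsilon$, they lie in $(0,T)$. By Lemma 2, $\mathcal E^{-1}\circ u$ is 1-Lipschitz. It alternates between $0$ and $\ell$ from one run to the next, and it equals $\ell/2+o(1)$ at $0$ and $T$. Thus $n\ell\le T+o(1)$, and so $n\le\lfloor T/\ell\rfloor$ for small $\epsilon$.

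By analyticity, between two consecutive knots of equal sign there is a point where $|u|<1$. These $K-n$ points, the $K$ knots, and $\pm\infty$ delimit $2K-n+1$ intervals on which the increments of $u$ alternate strictly in sign. Therefore, $u'$ has at least $2K-n$ sign changes. Each further differentiation adds at least one, by the mean-value theorem and the decay at infinity. Hence, $u^{(N)}$ has at least $2K-n+N-1$ sign changes.

On the other hand, convolution with a Gaussian does not increase the number of sign changes of a finite measure [17]. By the weak Chebyshev property, $u^{(N)}$ has at most $M-1$ sign changes. We conclude that $2K\le M-N+\lfloor T/\ell\rfloor$, which also holds if $K=0$.

It remains to let $\epsilon\to0$. The amplitudes are bounded, since $J_\epsilon(w^\epsilon)\le\|\mathbf y\|_2^2$. Along a subsequence, the number of atoms of each type is constant, and the amplitudes and the knots of $w_2^\epsilon$ converge. We may also assume that the vectors $\mathbf h_1(t_k^\epsilon)$ at the knots of $w_1^\epsilon$ converge. Their limits have the form $\mathbf h_1(t_k)$ because $\mathbf h_1(\mathbb R)$ is compact.

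These limits define a pair $w$ with no more atoms of either type. For every pair $v$,
$$J(w)\le\liminf J_\epsilon(w^\epsilon)\le\lim J_\epsilon(v)=J(v).$$
Thus, $w$ is a minimizer that satisfies (4) and (7). ■

### C. Proof of Theorem 2

We use Lemma 3 in reverse. Suppose that $\eta$ is continuous, supported in $[0,T]$, and such that $\alpha\mathrm L_2^*\eta=\sum_mp_m\nu_m$. Then $\mathbf p\in V$. By (11), $\eta_2=\alpha\eta$, and $\eta_1$ is the left-continuous version of $\alpha\mathrm P^*\eta$. If a pair $w$ satisfies (10) with these functions, we set
$$\mathbf y=\mathbf z(w)+\tfrac\lambda2\,\mathbf p.\tag{12}$$
Then $w$ is a minimizer. Every minimizer $v$ has $\mathbf z(v)=\mathbf z(w)$, with $v_i$ concentrated on $\{|\eta_i|=\alpha_i\}$. In particular, $v=w$ if the vectors $\mathbf h_i(x)$ at these points are linearly independent.

*Lemma 4:* Let $\zeta$ be smooth with bounded derivatives, $\|\zeta\|_\infty\le1$, and $\|\mathrm P^*\zeta\|_\infty<1/\theta$. There is $R>0$, independent of $T$ and unchanged by translations of $\zeta$, with the following property. A hybrid spline with $1\le K_1+K_2<\infty$ is attained if its $\mathrm L_2$-knots $x_k$ lie in $[R,T-R]$ and have signs $\zeta(x_k)\in\{-1,1\}$, and its $\mathrm L_1$-knots lie in $(0,T)\setminus\{x_k\}$.

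*Proof:* Take $\chi\in C_c^\infty(0,T)$ with $0\le\chi\le1$, $\chi=1$ on $[R,T-R]$, and $\|\chi^{(j)}\|_\infty=O(R^{-j})$. For large $R$, Leibniz's rule gives $\|\mathrm P^*(\chi\zeta)\|_\infty<1/\theta$. For small $\gamma>0$, the function
$$\eta(x)=\chi(x)\zeta(x)\Big(1-\gamma\prod_k\frac{(x-x_k)^2}{1+(x-x_k)^2}\Big)$$
keeps this strict bound and has modulus one exactly at the $x_k$. If $K_2=0$, we take $\eta=0$ instead, for any $T$.

Next, we modify $\eta$ near each $\mathrm L_1$-knot $t$, of sign $\sigma$. Choose a compact interval $I\subset(0,T)$ around $t$ that avoids the $x_k$ and the intervals of the other $\mathrm L_1$-knots. Let $u_1,\dots,u_r$ be a basis of $\ker\mathrm P$. Fix test functions $\varphi_j$ supported in $I\setminus\{t\}$ with $\int\varphi_ju_k=\delta_{jk}$. Let $b_\epsilon$ be smooth and supported in $[t-\epsilon,t+\epsilon]$, with $b_\epsilon(t)=1$ and $0\le b_\epsilon<1$ elsewhere. Put
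$$g=b_\epsilon\,(\sigma/\theta-\mathrm P^*\eta),\qquad\tilde g=g-\sum_j\Big(\int g\,u_j\Big)\varphi_j.$$
Since $\tilde g$ is orthogonal to $\ker\mathrm P$, the causal solution $\xi$ of $\mathrm P^*\xi=\tilde g$ is supported in $I$. Both $\xi$ and $\tilde g-g$ are $O(\epsilon)$ uniformly. For small $\epsilon$, we thus have $|\eta+\xi|<1$ on $I$. On the support of $b_\epsilon$, we have $\mathrm P^*(\eta+\xi)=(1-b_\epsilon)\mathrm P^*\eta+b_\epsilon\sigma/\theta$. It follows that $\mathrm P^*(\eta+\xi)$ equals $\sigma/\theta$ at $t$ and has modulus less than $1/\theta$ elsewhere on $I$. We replace $\eta$ with $\eta+\xi$.

Finally, let $U$ be spanned by $\mathcal N_{\mathrm L_2}$ and the Green's functions shifted to the knots. Applying $\mathrm L_2$ shows that the restriction of $U$ to $(0,T)$ has dimension $M=N+K_1+K_2$. The test function $\nu_1=\alpha\mathrm L_2^*\eta$ is nonzero on each of these Green's functions. We complete it to a basis of the dual of $U$ with functions $\nu_2,\dots,\nu_M\in C_c^\infty(0,T)$.

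Then $\boldsymbol\nu$ is injective on $U$, so the vectors $\mathbf h_i(x)$ at the knots are linearly independent. The conclusion follows from (12) with $\mathbf p=(1,0,\dots,0)$. ■

*1) Item 1:* Apply Lemma 4 with $\zeta=1$ and $T_0=2R+1$, or with $\zeta=0$ if $K_2=0$.

*2) Item 2:* We first choose $\zeta_0$ with $\zeta_0(\cdot+h)=-\zeta_0$, $\|\zeta_0\|_\infty=1$, and $\|\mathrm P^*\zeta_0\|_\infty<1/\theta$. For $\mathrm P=\mathrm D^r$, take $\zeta_0=\mathcal E(\ell\,\cdot/h)$.

For $\mathrm P=\mathrm D^2+\omega^2\mathrm I$, define $\beta'$ by $\beta'/(1+\beta')=\cos(\omega h/2)$, so that $0<\beta'<1/(\theta\omega^2)$. Let $\zeta_0$ be the antiperiodic extension of $(1+\beta')\cos\omega x-\beta'$ from $[-h/2,h/2]$. It is continuously differentiable, and $|\mathrm P^*\zeta_0|=\beta'\omega^2$ almost everywhere.

For small $\epsilon$, the function $\zeta=g_\epsilon*\zeta_0/\|g_\epsilon*\zeta_0\|_\infty$ has the same three properties and is smooth. We translate it so that $\zeta(R)=1$ and apply Lemma 4 with $x_k=R+kh$, $0\le k<K_2$.

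*3) Item 3:* Let $H=T/(2N-1)$, let $B_N$ be the cardinal B-spline of degree $N-1$ supported in $[0,N]$, and put
$$\eta=\sum_{k=0}^{N-1}B_N(\cdot/H-k).$$
By the partition of unity, $0\le\eta\le1$, and $\eta=1$ on $I=[(N-1)H,NH]$. The difference formula for B-spline derivatives gives $\|\eta^{(r)}\|_\infty\le(2/H)^r<1/\theta$. We sample at $0,H,\dots,(2N-1)H$ and at $M-2N$ further points inside $I$. Then $\mathrm L_2^*\eta$ is a combination of the samples.

The vectors $\mathbf h_2(t)$, $t\in I$, span $V$. Indeed, if $\mathbf q\in V$ is orthogonal to them, then $\langle\mathbf q,\mathbf h_2\rangle$ splits into two compactly supported $\mathrm D^N$-splines with at most $N$ knots each. Such splines vanish, so $\mathbf q=\mathbf 0$ by (11).

Hence, the cone of vectors $\int_I\mathbf h_2\,\mathrm dw_2$ with $w_2\ge0$ has nonempty interior in $V$. The vectors generated by at most $K$ atoms form a locally Lipschitz image of $\mathbb R^{2K}$, which is a null set of $V$ if $2K<M-N$. Choose $w_2\ge0$ on $I$ whose vector avoids these null sets, and apply (12) to $w=(0,w_2)$. Every minimizer $v$ has $v_1=0$ and $\mathbf z(v)=\mathbf z(w)$, which proves the claim.

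*4) Item 4:* Let $n=\lfloor T/\ell\rfloor$ and $K=\lfloor(M-2+n)/2\rfloor\ge n$, and choose $h\in(\ell,T/n)$. Start with the zigzag on $[0,nh]$ that has slopes $\pm2/h$, vanishes at both ends, and reaches $1,-1,1,\dots$ a total of $n$ times. At its first peak, insert $K-n$ V-shaped notches with the same slopes, small enough to stay positive and to keep the total length below $T$.

The resulting function $\eta$, extended by zero, satisfies $\|\eta'\|_\infty=2/h<1/\theta$. It has $2K-n+2\le M$ breakpoints, and $|\eta|=1$ at exactly $K$ points, all of which are interior breakpoints. Take $M$ distinct samples that include all the breakpoints.

A piecewise-linear function whose knots are interior samples, and which vanishes at all the samples, is zero. The vectors $\mathbf h_2$ at the $K$ extrema are therefore linearly independent. We conclude with (12), where $w_1=0$ and $w_2$ has an atom with the sign of $\eta$ at each extremum. ■

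### D. Proof of Theorem 3

We proceed as for (7), but smooth every $\mathbf h_i$ with $i\ge2$. Let $w^\epsilon$ be a minimizer with at most $M-N$ atoms, and put $u_i=g_\epsilon*\eta_i$. For $2\le i\le j$,
$$\|u_i\|_\infty\le\alpha_i,\qquad\|u_i^{(N_i-N_1)}\|_\infty\le\alpha_1,\qquad u_j^{(N_j-N_i)}=\pm u_i,\qquad u_i^{(N_i)}=\pm g_\epsilon*\psi.$$
At each knot of type $i\ge2$, we have $|u_i|=\alpha_i$. For small $\epsilon$, these knots lie in $(0,T)$. Partition $[0,T)$ into $n=\lceil2T/\ell_*\rceil$ half-open cells of equal length.

Consider a cell that contains such a knot. Let $i\ge2$ be the smallest type present, and let $k$ be the number of its knots in the cell. By Lemma 2 applied to $u_i/\alpha_i$, the function $u_i$ has no zero in the cell. This has two consequences.

- For $j>i$, Rolle's theorem allows at most $N_j-N_i-1$ zeros of $u_j'$ in the cell. The cell thus contains at most $(Q-2)N$ knots of types above $i$.
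- The $k$ knots of type $i$ have the same sign. By analyticity, $u_i'$ has at least $2k-3$ sign changes in the cell. Each differentiation loses at most one, so $g_\epsilon*\psi$ has at least $2k-N-2$ sign changes there.

Since $g_\epsilon*\psi$ has at most $M-1$ sign changes in total, summing over the cells gives
$$K_2+\dots+K_Q\le\frac{M-1}2+n\Big(\frac{N+2}2+(Q-2)N\Big).$$
As $N\ge2$, this implies (8) for $w^\epsilon$. The limiting argument of Appendix B, applied to each smoothed component, completes the proof. ■
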